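# A Short Proof of the Uniform Convergence Rates for $L_1$ B-Spline Smoothing

Claude

*Autonomous unpublished manuscript*

He and Shi (1998) gave almost sure rates of uniform convergence for the least absolute deviation B-spline estimate of a smooth median curve and for its derivative. We give an elementary proof of these rates in their setting: nearly uniform fixed knots, a regular design on an interval, and iid errors with a bounded positive density. The loss is minimized over a small box of coefficients. A minimizer on the boundary of the box could be improved by shrinking its coefficient errors with geometrically decaying weights. No Bahadur representation, empirical process bound, or Gram matrix is needed, and the only probabilistic estimate in the main argument is Hoeffding's inequality. For curves with a strictly positive derivative, the same argument gives their uniform and $L_2$ rates for the monotone quadratic spline.

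KEY WORDS: B-spline; Convexity; Hoeffding's inequality; Least absolute deviation; Monotone smoothing; Uniform convergence.

## 1. INTRODUCTION

Regression splines fitted by least absolute deviations are a convenient way to estimate a conditional median curve. The fit solves a linear program, and for quadratic splines monotonicity adds only one linear constraint per knot. The large-sample theory of the monotone fit rests on a uniform error bound for the unconstrained fit and its derivative. Such a bound is not immediate. The estimate has no closed form, the loss is not smooth, and every coefficient is linked to every other through overlapping supports.

In this article we give a short proof of this bound, which is Theorem 1 of He and Shi (1998). Their argument, related to that of Portnoy (1997) for linear splines, has four ingredients: a local gradient condition, an eigenvalue bound, a uniform bound on a local empirical process (whose details are omitted), and a Taylor expansion. Their gradient condition is an equation for a whole vector of local polynomial coefficients, although varying one B-spline coefficient supplies only one scalar equation. We do not see how to complete that step, and we use none of their lemmas.

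Later work has approached the problem through Bahadur representations. Belloni, Chernozhukov, Chetverikov, and Fernández-Val (2019) treated general series estimates of conditional quantiles. Chao, Volgushev, and Cheng (2017) obtained sharper representations for local bases, using the exponential decay of the inverse of a banded Gram matrix. The closest general result we know is that of Cattaneo, Feng, and Shigida (2024), who derived optimal uniform rates for partitioning-based M estimates from uniform consistency and a uniform Bahadur representation. These articles consider random designs and deliver much more than a rate, including distribution theory. To reach the rate, however, they must linearize the score, control the remainder uniformly over a set of growing dimension, and then bound the linear term.

The proof given here takes none of these steps. It evaluates one directional derivative of the loss and determines its sign by counting errors in fixed intervals. Beyond Hoeffding's inequality, it uses three textbook properties of B splines and Markov's inequality for polynomials.

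Several of the ideas have a history. Ruling out a large error by exhibiting a perturbation that lowers the loss is a known method for least squares; see Dümbgen, Freitag, and Jongbloed (2004), Schmidt-Hieber and Zamolodtchikov (2024), and Peng (2026). Exponential localization is familiar from the stability theory of $L_2$ projections (Douglas, Dupont, and Wahlbin 1975; Crouzeix and Thomée 1987). Our comparison of a weighted spline with the original one is a version of the superapproximation property of Nitsche and Schatz (1974). Directional derivatives of the $L_1$ loss are standard (Koenker and Bassett 1978), as is localization by convexity, and our splitting of the derivative is the differential form of an identity of Knight (1998). What we have not found elsewhere is the use of the weighted perturbation at a minimizer over a fixed small box. This makes every threshold nonrandom, which is why no empirical process appears.

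Section 2 defines the estimates and lists the facts about splines that we use. Section 3 states the results and explains the idea. The Appendix contains the complete proofs.

## 2. B SPLINES AND THE $L_1$ ESTIMATES

The data follow the model
$$y_i=g(x_i)+u_i,\qquad x_i\in[0,1],\quad i=1,\dots,n. \tag{1}$$
We write $a_n\sim b_n$ when $a_n/b_n$ stays between two positive constants, and $\|\cdot\|$ for the supremum norm on $[0,1]$. Throughout, the knots $0=t_0<\dots<t_k=1$, with $k=k_n$, are nonrandom and nearly uniform; that is, $t_j-t_{j-1}\sim 1/k$ uniformly in $j$. Put $t_j=0$ for $j<0$ and $t_j=1$ for $j>k$.

Let $\pi_1,\dots,\pi_N$, with $N=k+p$, be the normalized B splines of degree $p\ge1$ (order $p+1$) on these knots. Write $s_\alpha=\sum_j\alpha_j\pi_j$ and $I_j=[t_{j-p-1},t_j]$. The unconstrained estimate is $\tilde g_n=s_{\tilde\alpha}$, where $\tilde\alpha$ is any minimizer over $R^N$ of the convex function
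$$L(\alpha)=\sum_{i=1}^n|y_i-s_\alpha(x_i)|. \tag{2}$$
For $p=2$, the monotone estimate is $\hat g_n=s_{\hat\alpha}$, where $\hat\alpha$ is any minimizer of $L$ subject to $s_\alpha'(t_j)\ge0$ for $j=0,\dots,k$. For $p=1$, derivatives at the knots may be taken from either side.

We use the following classical facts. For S1–S3, see de Boor (2001, chaps. IX, XI, and XII). S4 is Markov's inequality (DeVore and Lorentz 1993, chap. 4).

**S1.** The $\pi_j$ are nonnegative and sum to 1 on $[0,1]$, and $\pi_j$ vanishes outside $I_j$. In particular, only the $\pi_l$ with $|l-j|\le p+1$ can be nonzero on $I_j$.

**S2.** There is a constant $D\ge1$, depending only on $p$, such that $|\alpha_j|\le D\max_{I_j}|s_\alpha|$ for all $\alpha$ and $j$.

**S3.** If $g$ has $m\le p+1$ continuous derivatives, then there is $\alpha^*\in R^N$ with $\|s_{\alpha^*}-g\|\le Bk^{-m}$, where $B$ does not depend on $n$.

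**S4.** On an interval of length $\ell$, a polynomial $P$ of degree at most $p$ satisfies $\max|P'|\le 2p^2\ell^{-1}\max|P|$.

## 3. RATES OF CONVERGENCE

The conditions are those of He and Shi (1998), except that we do not need the error density to be differentiable.

**C1.** The design is nonrandom, and $\max_i\left|\int_0^{x_i}w(t)\,dt-i/n\right|=O(n^{-2})$ for some continuous, strictly positive probability density $w$ on $[0,1]$.

**C2.** The $u_i$ are iid with median 0, and their density $f$ is bounded, continuous, and strictly positive.

**C3.** For some $m\ge2$, the function $g$ has $m$ continuous derivatives on $[0,1]$.

**Theorem 1.** Let C1–C3 hold, let the splines have order $m$ or $m+1$, and let $k_n\sim(n/\log n)^{1/(2m+1)}$. Then, almost surely and uniformly over the choice of minimizer,
$$\|\tilde g_n-g\|=O\big((\log n/n)^{m/(2m+1)}\big)$$
and
$$\|\tilde g_n'-g'\|=O\big((\log n/n)^{(m-1)/(2m+1)}\big).$$

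*Remark 1.* These are the optimal rates of Stone (1982). The proof shows more generally that, under C1–C3, the two errors are almost surely $O(r_n)$ and $O(k_nr_n)$, where
$$r_n=k_n^{-m}+(k_n\log n/n)^{1/2}, \tag{3}$$
whenever $r_n\to0$.

The second theorem of He and Shi (1998) concerns the monotone estimate. We prove both of its parts as well.

**Theorem 2.** Let C2 and C3 hold with $m=2$, let $p=2$, and suppose that $g'>0$ on $[0,1]$.

(a) If C1 holds and $k_n\sim(n/\log n)^{1/5}$, then $\|\hat g_n-g\|=O((\log n/n)^{2/5})$ almost surely.

(b) Suppose instead that the $x_i$ are iid, independent of the errors, with a density on $[0,1]$ bounded away from 0 and infinity. If $k_n\sim n^{1/5}$, then $\int_0^1(\hat g_n-g)^2\,dx=O_p(n^{-4/5})$.

The idea of the proof is as follows. Minimize $L$ over the box $\max_j|\alpha_j-\alpha_j^*|\le a$, and suppose that the $v$th coefficient reaches the boundary. Shrink each coefficient error toward 0, at a relative speed that decays geometrically with $|j-v|$, by a factor $1-O(\varepsilon)$ per step. This motion stays in the box. With $M=n/k$, it changes the loss in three ways.

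1. Near the $v$th knot the fit moves toward $g$, which lowers the loss at a rate of order $Ma^2$.
2. The fit can move away from $g$ only where it is already within $O(\varepsilon a)$ of $g$. This costs $O(\varepsilon^2Ma^2)$ per knot interval, and effectively $1/\varepsilon$ intervals are involved.
3. The random signs of the errors contribute $O(\varepsilon Ma^2)$, provided that $a$ is a large multiple of $r_n$.

For a small fixed $\varepsilon$ the first effect wins, so the boundary cannot be reached. In the Appendix we let the sides of the box vary slowly with $j$. This is needed only for Theorem 2(b), and a reader interested in Theorem 1 may take them all equal.

## APPENDIX: PROOFS OF THE THEOREMS

Divide each knot interval into $4p^2$ closed intervals of equal length, called *cells*, and let $M=n/k$. We use the design only through the following property, in which $c_1$ and $c_2$ are positive constants:
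$$\text{each cell contains at least } c_1M \text{ design points, and each } I_j \text{ at most } c_2M. \tag{A.1}$$
Under C1, an interval $J$ contains $n\int_Jw+O(1)$ design points, uniformly in $J$. Hence (A.1) holds for large $n$ if $k/n\to0$. In Lemmas A.1–A.3 the design is fixed, and (A.1), C2, C3, and $p+1\ge m$ are assumed.

Let $f_0=\min_{[-1,1]}f$ and $f_1=\sup f$. Define the constants
$$\gamma=\frac1{4D},\qquad b=B+3(p+1)16^{p+1},\qquad K_0=\frac{c_1f_0\gamma}{2},\qquad K_1=2bc_2f_1+1.$$
Fix $\varepsilon\in(0,1/2]$, independent of $n$, so small that
$$b\varepsilon<\gamma\qquad\text{and}\qquad(2bK_1+1)\varepsilon<2\gamma K_0, \tag{A.2}$$
and put $\rho=1-\varepsilon$. Let $a_1,\dots,a_N$ be nonrandom numbers such that
$$k^{-m}/\varepsilon\le a_j\le1\qquad\text{and}\qquad a_l\le\rho^{-|l-j|}a_j\qquad\text{for all } j,l. \tag{A.3}$$
The box is $\mathcal B=\{\alpha^*+\delta:|\delta_j|\le a_j\text{ for all }j\}$.

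The first lemma describes the direction in which we move a boundary point.

**Lemma A.1.** Let $\alpha^*+\delta\in\mathcal B$, with $|\delta_v|=a_v$ for some $v$. Put
$$d=s_{\alpha^*+\delta}-g,\qquad\lambda_j=\rho^{3|j-v|},\qquad\phi=\sum_j\lambda_j\delta_j\pi_j.$$
Then:

(i) $|\phi/\lambda_j-d|\le b\varepsilon a_j$ on $I_j$, for every $j$.

(ii) There are a cell $J\subset I_v$ and a sign $\eta=\pm1$ such that $\eta\phi\ge2\gamma a_v$ and $\eta d>\gamma a_v$ on $J$.

*Proof.* We have
$$\phi/\lambda_j-d=\sum_l(\lambda_l/\lambda_j-1)\delta_l\pi_l+(g-s_{\alpha^*}).$$
On $I_j$ only the terms with $|l-j|\le p+1$ matter. For these, $|\delta_l|\le2^{p+1}a_j$ and
$$|\lambda_l/\lambda_j-1|\le\rho^{-3(p+1)}-1\le3(p+1)8^{p+1}\varepsilon.$$
Also $\|g-s_{\alpha^*}\|\le Bk^{-m}\le B\varepsilon a_j$. Part (i) now follows from S1.

The $v$th coefficient of $\phi$ is $\delta_v$, so S2 gives $H=\max_{I_v}|\phi|\ge4\gamma a_v$. Let $J\subset I_v$ be a cell containing a point where this maximum is attained, and let $\eta$ be the sign of $\phi$ at that point. By S4, applied on the knot interval containing $J$, the function $\phi$ varies by at most $H/2$ over $J$. Thus $\eta\phi\ge2\gamma a_v$ on $J$. The bound on $\eta d$ follows from (i) with $j=v$, because $\lambda_v=1$ and $b\varepsilon<\gamma$. ∎

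The next lemma contains all that we need to know about the errors.

**Lemma A.2.** Let $E$ be the event that, for every $j$, every cell $J\subset I_j$, and both signs $\eta$,
$$\Big|\sum_i\pi_j(x_i)\,\mathrm{sgn}(u_i)\Big|\le\varepsilon^2Ma_j, \tag{A.4}$$
$$\#\{i:x_i\in I_j,\ |u_i|\le b\varepsilon a_j\}\le K_1\varepsilon Ma_j, \tag{A.5}$$
$$\#\{i:x_i\in J,\ 0<\eta u_i\le\gamma a_j\}\ge K_0Ma_j. \tag{A.6}$$
There are positive constants $C$ and $c$, independent of $n$, the design, and the $a_j$, such that
$$P(E^c)\le C\sum_j\exp(-cMa_j^2).$$

*Proof.* Each of the three sums has at most $c_2M$ independent terms with values in $[-1,1]$. Their means are, respectively, 0, at most $(K_1-1)\varepsilon Ma_j$, and at least $2K_0Ma_j$. An inequality can therefore fail only if its sum deviates from its mean by at least $z=\min(\varepsilon^2,K_0)Ma_j$. By the inequality of Hoeffding (1963), this has probability at most $2\exp\{-z^2/(2c_2M)\}$. For each $j$ there are at most $2+8p^2(p+1)$ inequalities. ∎

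The main step is deterministic.

**Lemma A.3.** On $E$, every minimizer $\tilde\alpha$ of $L$ over $R^N$ satisfies $|\tilde\alpha_j-\alpha_j^*|<a_j$ for all $j$.

*Proof.* It suffices to show that no minimizer of $L$ over the compact set $\mathcal B$ lies on its boundary. Indeed, a minimizer $\alpha^\circ$ over $\mathcal B$ is then an interior point, and so is a global minimizer by convexity. If another global minimizer were not interior to $\mathcal B$, the segment joining it to $\alpha^\circ$ would consist of global minimizers and would meet the boundary.

Suppose then that $\alpha^*+\delta$ minimizes $L$ over $\mathcal B$ and that $|\delta_v|=a_v$. Use the notation of Lemma A.1, and write $d_i=d(x_i)$ and $\phi_i=\phi(x_i)$. By (A.3),
$$\sum_j\lambda_ja_j^2\le a_v^2\sum_j\rho^{|j-v|}\le2a_v^2/\varepsilon. \tag{A.7}$$

For $0\le t\le1$, the vector with components $\alpha_j^*+(1-t\lambda_j)\delta_j$ lies in $\mathcal B$, and its loss is $\sum_i|u_i-d_i+t\phi_i|$. The right derivative of this loss at $t=0$ must be nonnegative. That is, $\sum_i\sigma_i\phi_i\ge0$, where $\sigma_i=\mathrm{sgn}(u_i-d_i)$ if $u_i\ne d_i$ and $\sigma_i=\mathrm{sgn}(\phi_i)$ otherwise. Put
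$$T_i=\phi_i\{\mathrm{sgn}(u_i)-\sigma_i\}.$$
Then (A.4) and (A.7) give
$$\sum_iT_i\le\sum_i\phi_i\,\mathrm{sgn}(u_i)=\sum_j\lambda_j\delta_j\sum_i\pi_j(x_i)\,\mathrm{sgn}(u_i)\le2\varepsilon Ma_v^2. \tag{A.8}$$

We now bound the same sum from below, beginning with its positive terms. Take $J$ and $\eta$ from Lemma A.1(ii). If $x_i\in J$ and $0<\eta u_i\le\gamma a_v$, then $\mathrm{sgn}(u_i)=\eta$ and $\sigma_i=-\eta$, so $T_i=2\eta\phi_i\ge4\gamma a_v$. By (A.6),
$$\sum_{T_i>0}T_i\ge4\gamma K_0Ma_v^2. \tag{A.9}$$

For the negative terms, note two consequences of the monotonicity of the sign function. The difference $\mathrm{sgn}(u_i)-\sigma_i$ vanishes unless $u_i$ lies in the closed interval between 0 and $d_i$, and its product with $d_i$ is never negative. Hence $T_i<0$ forces $|u_i|\le|d_i|$ and $\phi_id_i\le0$. For such an $i$, choose $j$ with $x_i\in I_j$. Lemma A.1(i) gives
$$|\phi_i|/\lambda_j+|d_i|=|\phi_i/\lambda_j-d_i|\le b\varepsilon a_j.$$
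Thus $i$ is among the indices counted in (A.5), and $T_i\ge-2b\varepsilon\lambda_ja_j$. Summing and using (A.7),
$$\sum_{T_i<0}T_i\ge-2bK_1\varepsilon^2M\sum_j\lambda_ja_j^2\ge-4bK_1\varepsilon Ma_v^2. \tag{A.10}$$

Together, (A.8)–(A.10) give $4\gamma K_0-4bK_1\varepsilon\le2\varepsilon$, which contradicts (A.2). ∎

### Proof of Theorem 1

Let $r_n$ be as in (3), and assume only that $r_n\to0$. Take $a_j=Ar_n$ for all $j$, where the constant $A$ satisfies $A\ge1/\varepsilon$ and $cA^2\ge3$. For large $n$, both (A.1) and (A.3) hold, and $N\le n$. Call the corresponding event $E_n$. Because $Mr_n^2\ge\log n$, Lemma A.2 gives $P(E_n^c)\le Cn^{-2}$. By the Borel–Cantelli lemma, $E_n$ almost surely occurs for all large $n$. On $E_n$, Lemma A.3, S1, and S3 give, for every minimizer,
$$\|\tilde g_n-g\|\le(A+B)r_n. \tag{A.11}$$

On any knot interval, let $P$ be the Taylor polynomial of $g$ of degree $m-1$ about the left endpoint. On that interval, $|g-P|=O(k^{-m})$ and $|g'-P'|=O(k^{1-m})$, with constants that do not depend on the interval. Applying S4 to $\tilde g_n-P$, we obtain, on $E_n$,
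$$\|\tilde g_n'-g'\|=O(kr_n). \tag{A.12}$$
This proves Remark 1. For $k\sim(n/\log n)^{1/(2m+1)}$ we have $r_n\sim(\log n/n)^{m/(2m+1)}$ and $kr_n\sim(\log n/n)^{(m-1)/(2m+1)}$, which proves the theorem. ∎

### Proof of Theorem 2

The passage to the constrained estimate follows He and Shi (1998). In both parts $kr_n\to0$, and $\min g'>0$. So, for large $n$ and any design satisfying (A.1), the bound (A.12) shows that on $E_n$ the unconstrained minimizers satisfy the constraints. The two minimum values then agree, and $\hat\alpha$ is itself an unconstrained minimizer. Part (a) now follows from (A.11).

In part (b), the number of design points in a cell or in an $I_j$ is binomial with mean of order $M$. By Chebyshev's inequality, (A.1) holds for suitable $c_1$ and $c_2$ with probability $1-O(k/M)\to1$. We condition on a design satisfying (A.1). All of the bounds that follow are uniform over such designs.

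Let $\Delta_v=|\hat\alpha_v-\alpha_v^*|$ on $E_n$, and let $\Delta_v=0$ otherwise. For large $n$ we have $\Delta_v\le Ar_n\le1$. Given $t\in[k^{-2}/\varepsilon,1]$, the numbers $a_j=\min(1,t\rho^{-|j-v|})$ satisfy (A.3), and $a_v=t$. Lemmas A.2 and A.3 therefore give
$$P(\Delta_v\ge t)\le C\sum_j\exp(-cMt^2\rho^{-2|j-v|})+CNe^{-cM}.$$
Multiplying by $2t$ and integrating, with the trivial bound 1 for $t<k^{-2}/\varepsilon$, yields
$$\mathrm E\,\Delta_v^2\le\frac{k^{-4}}{\varepsilon^2}+\frac{C}{cM}\sum_j\rho^{2|j-v|}+CNe^{-cM}=O(n^{-4/5}),$$
uniformly in $v$. By S1 and Jensen's inequality, $(\hat g_n-s_{\alpha^*})^2\le\sum_v\Delta_v^2\pi_v$ on $E_n$. The right side has an integral with expectation $O(n^{-4/5})$, because $\sum_v\pi_v=1$. Finally, $P(E_n)\to1$ and $\|s_{\alpha^*}-g\|^2=O(n^{-4/5})$, so part (b) follows. ∎
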